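# A short convergence proof for the parallel LQP alternating direction method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence of the parallel logarithmic-quadratic proximal (LQP) alternating direction method of Bnouhachem and Hamdi. The setting is theirs: a solvable structured variational inequality with two monotone operators on nonnegative orthants, with the continuity that their proof uses stated explicitly. We write the prediction step as an exact identity containing a nonnegative slack vector. This identity yields both the contraction of the iterates, with the original constant, and the optimality of their limit. No LQP inequality is needed.

**Keywords:** variational inequalities; monotone operator; logarithmic-quadratic proximal method; alternating direction method; projection method

## 1 Introduction

Let $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$ and $b\in\mathbb R^l$, and let $f:\mathbb R^n_+\to\mathbb R^n$ and $g:\mathbb R^m_+\to\mathbb R^m$ be continuous and monotone. Put
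$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\qquad C=(A\ \ B),\qquad N=n+m.$$
We study the variational inequality for $F$ on the set $\{u\ge0: Cu=b\}$. With a multiplier $\lambda$ for the equation $Cu=b$, the task is to find $w^*\in\mathcal W$ such that
$$(w-w^*)^TQ(w^*)\ge0\qquad\forall w\in\mathcal W,\tag{1.1}$$
where
$$w=\begin{pmatrix}u\\\lambda\end{pmatrix},\qquad Q(w)=\begin{pmatrix}F(u)-C^T\lambda\\Cu-b\end{pmatrix},\qquad\mathcal W=\mathbb R^N_+\times\mathbb R^l.\tag{1.2}$$
We call (1.1)–(1.2) the structured variational inequality (SVI).

The alternating direction method of Gabay and Mercier [2] treats $x$ and $y$ in separate subproblems, and He [3] gave a version in which these are solved in parallel. Yuan and Li [5] regularized the subproblems with the LQP term of Auslender, Teboulle and Ben-Tiba [4], which turns them into equations with positive solutions. Li [6] added a correction step of projection type. Bnouhachem and Hamdi [1] combined a parallel LQP prediction with such a correction and proved that the iterates converge to a solution [1, Theorem 4.1]. Related methods with more blocks are analysed in [7–9].

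The proof in [1] starts from a three-point inequality for the LQP equation. This is converted into estimates for each block, once at the projected point (Lemma 3.1 there) and again at an arbitrary point (Lemma 4.1 there). Descent is then obtained through a separate chain of norm estimates (Theorem 3.1 there). The shortest route we know in the literature is to take the LQP inequality in the linear form of [9, Lemma 1] and to treat the projection by the two-direction argument of He, Liao and Wang [10]. That route still needs an LQP lemma, as well as a completion of squares at the projected point.

In this paper we replace these steps by an identity. Let $e$ be the current iterate minus the predictor, and let $G$ be the metric of the method. The search direction of [1] satisfies
$$d=Q(\hat w)=Ge+\xi,\qquad\xi\ge0,$$
where $\hat w$ is the predictor with a shifted multiplier and $\xi$ is explicit. The correction therefore consists of a step along $-e$, a step along $-G^{-1}\xi$, and a projection. The sign of $\xi$ disposes of the projection in one line, and the same identity shows that cluster points are solutions.

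The ingredients have precedents. Shifting the multiplier is a standard device in rate analysis; see He and Yuan [11] and [9, (15)]. The sign of $\xi$ is the inequality $s^2/t\ge2s-t$ behind the usual LQP estimates [4, 12], and discarding the term $w^T\xi$ in our identity leads back to estimates of that kind. The pairing of the directions $Q(\hat w)$ and $Ge$ is in the spirit of [10]. One may also regard $-\xi$ as an approximate normal vector, as in the framework of Solodov and Svaiter [13]. Our contribution is the shorter proof that results from keeping $\xi$ exactly. It uses no result of these papers.

## 2 The method

We write $\|v\|_E^2=v^TEv$ for a symmetric positive semidefinite matrix $E$. Inequalities between vectors are componentwise. We need only one property of projections.

**Lemma 2.1** *Let $G$ be symmetric positive definite, and let $P[v]$ be the point of $\mathcal W$ nearest to $v$ in the norm $\|\cdot\|_G$. Then*
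$$(P[v]-w)^TG(P[v]-v)\le0\qquad\forall w\in\mathcal W.\tag{2.1}$$

*Proof* This is the first-order condition for minimizing $\|\cdot-v\|_G^2$ over the convex set $\mathcal W$. □

The following assumptions are in force in Sections 2–4.

**Assumption A** The maps $f$ and $g$ are continuous and monotone on $\mathbb R^n_+$ and $\mathbb R^m_+$, respectively.

**Assumption B** SVI has a solution. We denote the solution set by $\mathcal W^*$.

Continuity is not listed among the assumptions of [1], but it is used there in passing to the limit. Section 5 shows that it cannot be omitted. Since the linear part of $Q$ is skew-symmetric, $Q$ is continuous and monotone on $\mathcal W$.

Fix $\mu,\sigma\in(0,1)$ and $\gamma\in(0,2)$. Fix also positive definite diagonal matrices $R\in\mathbb R^{n\times n}$ and $S\in\mathbb R^{m\times m}$, and a symmetric positive definite matrix $H\in\mathbb R^{l\times l}$. Define
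$$D=\operatorname{diag}(R,S),\qquad K=\operatorname{diag}(A^THA,\,B^THB),$$
$$G=\operatorname{diag}\big((1+\mu)D+K,\ H^{-1}\big),\qquad M=\operatorname{diag}\big(D+K,\ H^{-1}\big).$$
The method of [1] starts from any $w^0$ with $u^0>0$ and repeats two steps.

**Prediction step.** Let $\tilde u^k=(\tilde x^k,\tilde y^k)$ be the positive solution of
$$f(x)-A^T[\lambda^k-H(Ax+By^k-b)]+R[(x-x^k)+\mu(x^k-X_k^2x^{-1})]=0,\tag{2.2a}$$
$$g(y)-B^T[\lambda^k-H(Ax^k+By-b)]+S[(y-y^k)+\mu(y^k-Y_k^2y^{-1})]=0,\tag{2.2b}$$
and set
$$\tilde\lambda^k=\lambda^k-H(C\tilde u^k-b),\qquad\tilde w^k=(\tilde u^k,\tilde\lambda^k).\tag{2.2c}$$
Here $X_k=\operatorname{diag}(x^k)$, $Y_k=\operatorname{diag}(y^k)$, and inverses of vectors are taken componentwise.

**Correction step.** Write $e^k=w^k-\tilde w^k=(e_u,e_\lambda)$ and $e_u=(e_x,e_y)$, omitting the index $k$ on the components. Set
$$w^{k+1}=(1-\sigma)w^k+\sigma P\big[w^k-\gamma\alpha_kG^{-1}d^k\big],\tag{2.3}$$
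where
$$d^k=Q(\tilde w^k)+\begin{pmatrix}C^THCe_u\\0\end{pmatrix},\qquad\varphi_k=\|e^k\|_M^2+e_\lambda^TCe_u,\qquad\alpha_k=\frac{\varphi_k}{\|e^k\|_G^2}.\tag{2.4}$$

As in the analysis of [1], $P$ is the projection in the $G$-norm and $\gamma$ is a relaxation factor. If $e^k=0$ we put $\alpha_k=1$, so that $\varphi_k=\alpha_k\|e^k\|_G^2$ always holds.

For the analysis we introduce
$$\hat\lambda^k=\lambda^k-H(Cu^k-b)=\tilde\lambda^k-HCe_u,\qquad\hat w^k=(\tilde u^k,\hat\lambda^k)\in\mathcal W.\tag{2.5}$$
With $U_k=\operatorname{diag}(u^k)$, equations (2.2a) and (2.2b) then merge into
$$\underbrace{F(u)-C^T\hat\lambda^k+K(u-u^k)}_{q(u)}+\underbrace{D[(u-u^k)+\mu(u^k-U_k^2u^{-1})]}_{h(u)}=0.\tag{2.6}$$

The next lemma is known, and [1] quotes it from [5]. It serves only to show that the iterates exist. For completeness we derive it from Schaefer's theorem [14]: *a continuous map $T:\mathbb R^N\to\mathbb R^N$ has a fixed point if the set of all $v$ with $v=tT(v)$ for some $t\in[0,1]$ is bounded.*

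**Lemma 2.2** *If $u^k>0$, then (2.6) has exactly one positive solution, and $u^{k+1}>0$.*

*Proof* The map $q$ is continuous and monotone on $\mathbb R^N_+$. Each $h_i$ is a function of $u_i$ alone. It maps $(0,\infty)$ onto $\mathbb R$, has derivative at least $D_{ii}$, and vanishes at $u^k_i$. Hence $q+h$ is strictly monotone, which gives uniqueness, and $T=-q\circ h^{-1}$ is continuous on $\mathbb R^N$.

If $v=tT(v)$ with $t\in[0,1]$ and $u=h^{-1}(v)$, then
$$\|u-u^k\|_D^2\le(u-u^k)^Th(u)=-t(u-u^k)^Tq(u)\le-t(u-u^k)^Tq(u^k).$$
Thus $\|u-u^k\|_D\le\|q(u^k)\|_{D^{-1}}$. So $u$ lies in a fixed compact subset of $\mathbb R^N_+$, and $v=-tq(u)$ is bounded. Therefore $T$ has a fixed point $v$, and $h^{-1}(v)$ solves (2.6). Finally, (2.3) gives $u^{k+1}\ge(1-\sigma)u^k>0$. □

We next bound the step size from below, by the same Cauchy–Schwarz estimate as in [1].

**Theorem 2.1** *For every $k$ we have $\alpha_k\ge\kappa:=1-1/\sqrt2$. In particular, $\varphi_k\ge0$.*

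*Proof* Apply $|e_\lambda^Tv|\le\frac1{\sqrt2}\big(\|v\|_H^2+\frac12\|e_\lambda\|_{H^{-1}}^2\big)$ to $v=Ae_x$ and to $v=Be_y$. Since $\kappa(1+\mu)<1$, we get
$$\varphi_k\ge\|e_u\|_D^2+\kappa\big(\|e_u\|_K^2+\|e_\lambda\|_{H^{-1}}^2\big)\ge\kappa\|e^k\|_G^2.\qquad\square$$

## 3 Basic results

Define the slack vector $\xi^k\in\mathbb R^{N+l}$ by
$$\xi^k_i=\mu D_{ii}\,\frac{(e^k_i)^2}{\tilde u^k_i}\quad(i\le N),\qquad\xi^k_i=0\quad(i>N).$$
Then
$$w^T\xi^k\ge0\qquad\forall w\in\mathcal W.\tag{3.1}$$
The following lemma contains all that we need to know about the prediction step.

**Lemma 3.1** *We have*
$$d^k=Q(\hat w^k)=Ge^k+\xi^k,\tag{3.2}$$
*and, for every $w$,*
$$(w-\hat w^k)^TQ(\hat w^k)=\varphi_k+(w-w^k)^TGe^k+w^T\xi^k.\tag{3.3}$$

*Proof* The equality $d^k=Q(\hat w^k)$ follows from $\hat\lambda^k=\tilde\lambda^k-HCe_u$. For the second equality in (3.2), substitute
$$u_i^k-\frac{(u_i^k)^2}{\tilde u_i^k}=-e^k_i-\frac{(e^k_i)^2}{\tilde u^k_i}$$
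into (2.6) at $u=\tilde u^k$. This gives the first $N$ rows. The remaining rows read $C\tilde u^k-b=H^{-1}e_\lambda$, which is (2.2c).

Next, $w^k-\hat w^k=e^k+(0,HCe_u)$ and $(\hat w^k)^T\xi^k=\mu\|e_u\|_D^2$. Hence
$$(w^k-\hat w^k)^TGe^k-(\hat w^k)^T\xi^k=\|e^k\|_G^2+e_\lambda^TCe_u-\mu\|e_u\|_D^2=\varphi_k.$$
Taking the inner product of (3.2) with $w-\hat w^k$ now gives (3.3). □

From this we obtain the contraction property, with the constant of [1, Theorem 3.2].

**Theorem 3.1** *For every $w^*\in\mathcal W^*$ and every $k$,*
$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-c\,\|e^k\|_G^2,\qquad c=\sigma\gamma(2-\gamma)\kappa^2>0.\tag{3.4}$$

*Proof* Let $\tau=\gamma\alpha_k>0$ and $z=w^k-\tau e^k$. By (3.2), the projected point in (2.3) is $p=P[z-\tau G^{-1}\xi^k]$. Hence (2.1) and (3.1) give
$$(p-w^*)^TG(p-z)\le\tau(w^*-p)^T\xi^k\le\tau(w^*)^T\xi^k.$$
Consequently,
$$\begin{aligned}\|p-w^*\|_G^2&=\|z-w^*\|_G^2-\|p-z\|_G^2+2(p-w^*)^TG(p-z)\\&\le\|w^k-w^*\|_G^2+\tau^2\|e^k\|_G^2+2\tau\big[(w^*-w^k)^TGe^k+(w^*)^T\xi^k\big].\end{aligned}$$
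By monotonicity and (1.1), we have $(w^*-\hat w^k)^TQ(\hat w^k)\le(w^*-\hat w^k)^TQ(w^*)\le0$. So (3.3) shows that the bracket is at most $-\varphi_k=-\alpha_k\|e^k\|_G^2$, and
$$\|p-w^*\|_G^2\le\|w^k-w^*\|_G^2-\gamma(2-\gamma)\alpha_k^2\|e^k\|_G^2.$$
Since $w^{k+1}=(1-\sigma)w^k+\sigma p$, the convexity of $\|\cdot\|_G^2$ and Theorem 2.1 yield (3.4). □

## 4 Convergence of the method

We can now prove the main theorem of [1].

**Theorem 4.1** *Under Assumptions A and B, the sequence $\{w^k\}$ generated by (2.2)–(2.4) from any $w^0$ with $u^0>0$ converges to a solution of SVI.*

*Proof* By (3.4), $\{w^k\}$ is bounded and $\sum_k\|e^k\|_G^2<\infty$. Hence $e^k\to0$, and $w^k-\hat w^k=e^k+(0,HCe_u)\to0$. Choose a subsequence $w^{k_j}\to w^\infty\in\mathcal W$. Then also $\hat w^{k_j}\to w^\infty$.

Fix $w\in\mathcal W$. Dropping the nonnegative terms $\varphi_k$ and $w^T\xi^k$ from (3.3) gives
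$$(w-\hat w^k)^TQ(\hat w^k)\ge(w-w^k)^TGe^k,$$
and the right side tends to $0$. By continuity, $(w-w^\infty)^TQ(w^\infty)\ge0$. Thus $w^\infty\in\mathcal W^*$.

By (3.4) with $w^*=w^\infty$, the sequence $\|w^k-w^\infty\|_G$ is nonincreasing. It has a subsequence tending to $0$, so $w^k\to w^\infty$. □

## 5 An example

We show that Theorem 4.1 is false without continuity, even when all the iterates exist. Stating continuity in Assumption A therefore does not weaken the result of [1].

Take $n=2$, $m=l=1$, $A=0$, $B=0$, $b=0$, $g\equiv0$ and $f\equiv(1,0)^T$, and start with $x^0=(1,1)^T$. The solutions of SVI are the points of $\mathcal W$ with $x_1=0$. The matrix $G$ is diagonal, so $P$ acts componentwise. Moreover, $\tilde x_2^k=x_2^k$ and $d_2^k=0$, so $x_2^k=1$ for all $k$. By Theorem 4.1, $x^k\to\bar x=(0,1)^T$.

Now change $f$ at the single point $\bar x$, setting $f(\bar x)=(-1,0)^T$. The new map is monotone, because
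$$(x-\bar x)^T\big(f(x)-f(\bar x)\big)=2x_1\ge0\qquad\forall x\in\mathbb R^2_+.$$
The points of $\mathcal W$ with $x=0$ are still solutions. The iterates are unchanged, since the method evaluates $f$ only at positive vectors. Their limit, however, is no longer a solution, because $f_1(\bar x)<0$.

## 6 Conclusions

For a solvable SVI with continuous monotone operators, the convergence of the parallel LQP method of [1] follows from the identity (3.3), one Cauchy–Schwarz estimate and one use of the projection inequality. Evaluated at a solution, the identity gives the contraction. Evaluated at an arbitrary point of $\mathcal W$, it shows that the limit is a solution. The parameter ranges and the contraction constant are those of [1].
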